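# When Does the Penalty Map Determine Where It Is Exact?

Claude

*Autonomous unpublished manuscript*

The penalty map $E$ of an augmented Lagrangian assigns to each multiplier the least penalty parameter that closes the duality gap. It is exact at a multiplier if this parameter already excludes infeasible minimizers. For equality constrained problems over a weakly compact set, we ask whether exactness can be read from a proper penalty map alone. If the augmenting function is infinitely steeper than the norm at zero, it can: wherever $E$ is positive, it is exact precisely at its smooth minimizers. For continuous positively homogeneous augmenting functions on $\mathbb R^m$ it cannot, and we classify all pairs formed by a penalty map and its exactness set. Our main result shows that this ambiguity is exceptional for the Euclidean sharp Lagrangian with $m\ge2$ constraints. Add $\rho/2$ times the squared residual to the objective. Then, for all but countably many $\rho\ge0$, almost every right-hand side admitting a dual solution, and almost every multiplier, $E$ is exact if and only if the Hessian of $E^2/2$ is the identity. The data need not be smooth or convex.

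**Keywords:** Exact penalty, Penalty map, Sharp Lagrangian, Eikonal equation, Generic properties, Nonconvex optimization.

**AMS Subject Classification:** 90C26; 90C31; 49J52; 49M29.

## 1. Introduction

A nonconvex problem can often be replaced by one minimization of an augmented Lagrangian, provided that the penalty parameter exceeds a threshold depending on the multiplier $y$. Burachik, Iusem and Melo [3] called this threshold $E(y)$ the *penalty map*, and proved that it is convex and Lipschitz. At the threshold itself the Lagrangian may have infeasible minimizers. When it has none, $E$ is called *exact* at $y$.

This borderline case is the one met by algorithms. A primal-dual method that converges to a dual solution without stopping has its limit on the graph of $E$ [3, Corollary 3.9], and its primal sequence may then miss the solution set [2]. Extending [1, 4], the work [3] relates primal convergence of the deflected subgradient method (DSG) to exactness at the limit. It also characterizes exactness, for equality constraints and $E(y)>0$, by differentiability of the dual function at $(y,E(y))$.

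That criterion uses values of the dual function outside the dual solution set. We ask whether these values are needed: *does the function $E$, or equivalently the dual solution set, determine where $E$ is exact?* We work with the equality constrained problems of [3, Section 6] and with proper penalty maps. The answer depends on the augmenting function $\sigma$.

(i) If $\|z\|/\sigma(z)\to0$ as $z\to0$, then $E$ is exact at a point with $E(y)>0$ if and only if $\nabla E(y)$ exists and vanishes (Theorem 3.1).

(ii) If $\sigma$ is continuous and positively homogeneous on $\mathbb R^m$, the penalty maps are the nonnegative convex solutions of an eikonal equation. Each is exact everywhere for one problem, and nowhere on $\{E>0\}$ for another. We find all intermediate possibilities as well (Theorem 3.2).

(iii) If $\sigma$ is the Euclidean norm on $\mathbb R^m$, $m\ge2$, then exactness is generically determined by curvature. At almost every $y$, either all principal curvatures of the level set of $E$ equal $1/E(y)$ and $E$ is exact, or none does and $E$ is not exact (Theorem 4.6).

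Here "generically" means for almost every right-hand side admitting a dual solution, and all but countably many weights of an added quadratic penalty. Neither restriction can be dropped (Example 4.8).

The value of the threshold has been studied extensively. Its link with the norm of a Lagrange multiplier in smooth problems is classical [9]. Dolgopolik [5] gives ratio formulas for it, and an example in which the least local parameter is not itself exact. For the sharp Lagrangian, the dual solutions are the weak subgradients of the value function, whose relation with the radial epiderivative is studied in [10]. Recently, Peng, Kasimbeyli, Flores-Bazán and Yao [12] described all dual solutions in these terms; see also [8] for the zero multiplier. These works compute the threshold from the problem. To our knowledge, recovering exactness from the threshold has not been considered.

Section 2 fixes the setting. Section 3 proves (i) and (ii), and shows that (ii) fails in infinite dimensions. Section 4 proves (iii), which is the main result. Section 5 gives consequences for primal-dual methods, including the recovery of a Lagrange multiplier.

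## 2. Preliminaries

Let $X$ be a reflexive Banach space and $H$ a real Hilbert space. Consider the problem

$$\min\ \psi(x)\quad\text{s.t. } x\in K,\ h(x)=b, \tag{1}$$

where $K\subset X$ is weakly compact, $\psi:X\to\mathbb R$ is weakly lower semicontinuous (w-lsc), $h:X\to H$ is weak-to-weak continuous, and $b\in h(K)$. The augmenting function $\sigma:H\to\mathbb R$ is w-lsc, with $\sigma(0)=0$ and $\sigma\ge\|\cdot\|$. For $y\in H$ and $c\ge0$, put

$$\ell(x,y,c):=\psi(x)-\langle y,h(x)-b\rangle+c\,\sigma(h(x)-b),\qquad q(y,c):=\min_{x\in K}\ell(x,y,c).$$

The value function $v(p):=\inf\{\psi(x):x\in K,\ h(x)=p\}$ has weakly compact sublevel sets. It is therefore w-lsc, and it is bounded below with bounded domain. Write $\beta(z):=v(b+z)-v(b)$.

There is no duality gap [3, Proposition 2.3], so $(y,c)$ is a dual solution if and only if $q(y,c)=v(b)$. The penalty map is $E(y):=\inf\{c\ge0:q(y,c)=v(b)\}$. For $z\ne0$ define

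$$R(y,z):=\frac{\langle y,z\rangle-\beta(z)}{\sigma(z)},\qquad s(z):=\frac{z}{\sigma(z)}.$$

Then

$$E(y)=\max\Big\{0,\ \sup_{z\ne0}R(y,z)\Big\}. \tag{2}$$

When $\beta(z)$ is finite, $R(\cdot,z)$ is affine with slope $s(z)$, and $\|s(z)\|\le1$. Hence either $E\equiv+\infty$, or $E$ is finite, convex and $1$-Lipschitz. In the second case we call $E$ *proper*.

**Definition 2.1:** Let $E$ be proper and put $Z(y):=\{z\ne0:R(y,z)=E(y)\}$. We say that $E$ is *exact* at $y$ if $Z(y)=\emptyset$.

The elements of $Z(y)$ are the residuals $h(x)-b$ of the infeasible minimizers of $\ell(\cdot,y,E(y))$. Thus, for problem (1), this definition agrees with both exactness and strong exactness in [3]. Item (b) below is Šmulian's classical argument.

**Lemma 2.2:** *Let $E$ be proper.*

*(a) If $z\in Z(y)$, then $s(z)\in\partial E(y)$, and $z\in Z(y')$ for every $y'$ with $s(z)\in\partial E(y')$.*

*(b) If $E$ is Fréchet differentiable at $y$ and $R(y,z_k)\to E(y)$, then $s(z_k)\to\nabla E(y)$.*

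*(c) If $E(y)>0$, $E$ is exact at $y$, $y_k\to y$ and $R(y_k,z_k)\to E(y)$, then $\sigma(z_k)\to0$.*

**Proof:** (a) The affine minorant $R(\cdot,z)$ touches $E$ at $y$, so $s(z)\in\partial E(y)$. If also $s(z)\in\partial E(y')$, then
$$R(y',z)=E(y)+\langle s(z),y'-y\rangle\ge E(y').$$

(b) Put $\varepsilon_k:=E(y)-R(y,z_k)$. For all $d$ we have $E(y+d)\ge E(y)-\varepsilon_k+\langle s(z_k),d\rangle$. Taking the supremum over $\|d\|=t$ gives $t\|s(z_k)-\nabla E(y)\|\le\varepsilon_k+o(t)$, with $o(t)$ independent of $k$. Let $k\to\infty$ and then $t\downarrow0$.

(c) The sequence $\{z_k\}$ is bounded. Since $R(y_k,z_k)\sigma(z_k)=\langle y_k,z_k\rangle-\beta(z_k)$ is bounded above, so is $\{\sigma(z_k)\}$. Along any subsequence with $z_k\rightharpoonup z$ and $\sigma(z_k)\to a$, lower semicontinuity and (2) give
$$E(y)\sigma(z)\le E(y)a\le\langle y,z\rangle-\beta(z)\le E(y)\sigma(z).$$
All terms are therefore equal. Exactness forces $z=0$, and hence $a=0$. □

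## 3. First-Order Information in the Penalty Map

### 3.1. *A gradient test*

**Theorem 3.1:** *Assume that $\kappa:=\lim_{z\to0}\|z\|/\sigma(z)$ exists and that $\|z\|/\sigma(z)\ne\kappa$ for all $z\ne0$. Let $0<E(y)<\infty$.*

*(a) If $E$ is Fréchet differentiable at $y$, then $E$ is exact at $y$ if and only if $\|\nabla E(y)\|=\kappa$.*

*(b) If $\kappa=0$, then $E$ is exact at $y$ if and only if it is Fréchet differentiable at $y$ with $\nabla E(y)=0$.*

**Proof:** (a) If $z\in Z(y)$, then $\nabla E(y)=s(z)$, whose norm is not $\kappa$. If $E$ is exact at $y$, take $z_k$ with $R(y,z_k)\to E(y)$. By Lemma 2.2, $z_k\to0$ and $s(z_k)\to\nabla E(y)$. Thus $\|\nabla E(y)\|=\kappa$.

(b) Sufficiency follows from (a). Suppose that $E$ is exact at $y$, and let $0\ne d_k\to0$. For large $k$ choose $z_k$ with $R(y+d_k,z_k)\ge E(y+d_k)-\|d_k\|^2$. Lemma 2.2(c) gives $z_k\to0$, so $s(z_k)\to0$ and
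$$E(y+d_k)-E(y)\le\langle s(z_k),d_k\rangle+\|d_k\|^2=o(\|d_k\|).$$
The same bound for $-d_k$, together with convexity, gives the matching lower bound. □

Item (b) covers the augmenting functions of order $p<1$ at zero listed in [3, Section 3.1]. Item (a) also covers $\sigma(z)=\|z\|+\|z\|^r$ with $r>1$. The theorem says nothing about norms, which we consider next.

### 3.2. *Homogeneous augmenting functions*

For the Euclidean norm, the necessity of condition (i) below can also be read from the formula in [12, Proposition 2.4(c)]. The function $\gamma$ in the proof corresponds to the representation of the radial epiderivative in [10].

**Theorem 3.2:** *Let $H=\mathbb R^m$, let $\sigma$ be continuous and positively homogeneous, and put $\Sigma:=\{\sigma=1\}$. Given $E:\mathbb R^m\to\mathbb R_+$ and $N\subset\mathbb R^m$, there is a problem (1) whose penalty map is $E$ and fails to be exact precisely on $N$ if and only if*

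*(i) $E$ is convex and $\sigma(\nabla E(y))=1$ for almost every $y$ with $E(y)>0$;*

*(ii) $N=\{y:\partial E(y)\cap U\ne\emptyset\}$ for some countable union $U$ of compact subsets of $\Sigma$.*

*In particular, every $E$ satisfying (i) is exact everywhere for one problem, and nowhere on $\{E>0\}$ for another.*

**Proof:** Suppose that such a problem exists. Since $s$ takes values in the compact set $\Sigma$, (i) follows from (2) and Lemma 2.2(b). The set $\{(y,z):z\in Z(y)\}$ is closed in $\mathbb R^m\times(\mathbb R^m\setminus\{0\})$, because $R$ is upper semicontinuous. Its image $U$ under $(y,z)\mapsto s(z)$ is thus a countable union of compact sets. Lemma 2.2(a) gives (ii).

Conversely, assume (i) and (ii). Taking limits of gradients in (i), we obtain

$$\partial E(y)\cap\Sigma\ne\emptyset\quad\text{whenever }E(y)>0. \tag{3}$$

Let $E^*$ be the conjugate of $E$. Replacing $U$ by $U\cap\operatorname{dom}E^*$ does not change $N$. We may therefore write $U=\bigcup_{n\ge1}U_n$, with $U_n$ compact and $E^*\le n$ on $U_n$. The set $M:=\{0\}\cup\bigcup_n n^{-1}U_n$ is compact. Define
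$$\gamma(z):=\sup_y\{\langle y,z\rangle-E(y)\sigma(z)\},\qquad g(z):=\gamma(z)+\operatorname{dist}(z,M)^2.$$
Then $g$ is lower semicontinuous, $g(0)=0$ and $g\ge-E(0)\sigma$. Moreover $\gamma(z)=\sigma(z)E^*(s(z))$ for $z\ne0$.

Consider (1) with $X=\mathbb R^{m+1}$, $b=0$, $\psi(z,r)=r$, $h(z,r)=z$, and the compact set
$$K:=\{(z,r):\sigma(z)\le1,\ g(z)\le r\le1\}.$$
For this problem $\beta=g$ on $\{\sigma\le1,\ g\le1\}$, and $\beta=+\infty$ elsewhere. In particular $M\subset\operatorname{dom}\beta$. For $0\ne z\in\operatorname{dom}\beta$,
$$R(y,z)=\langle y,s(z)\rangle-E^*(s(z))-\frac{\operatorname{dist}(z,M)^2}{\sigma(z)}.$$
By Fenchel's inequality $R(y,z)\le E(y)$, with equality if and only if $z\in M$ and $s(z)\in\partial E(y)$.

If $E(y)>0$, take $u\in\partial E(y)\cap\Sigma$. For small $t>0$ we have $tu\in\operatorname{dom}\beta$ and $R(y,tu)\ge E(y)-t\|u\|^2$. By (2), the penalty map of the problem is $E$. Since $s(M\setminus\{0\})=U$, it fails to be exact precisely on $N$.

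For the last assertion take $U=\emptyset$ and $U=\Sigma$, and use (3). □

### 3.3. *Infinitely many constraints*

In infinite dimensions, weak lower semicontinuity prevents the last conclusion of Theorem 3.2.

**Proposition 3.3:** *Let $\sigma=\|\cdot\|$, let $E$ be proper, and let $O\subset H$ be open. If $E^2-\|\cdot\|^2$ is weakly sequentially upper semicontinuous on no open ball contained in $O$, then $E$ is exact on a residual subset of $O$.*

**Proof:** Let $N_n$ be the set of $y$ for which $Z(y)$ has an element of norm at least $1/n$. If the conclusion fails, some $N_n$ is dense in an open ball $B\subset O$. We show that $E^2-\|\cdot\|^2$ is then weakly sequentially upper semicontinuous on $B$.

Let $y_k\rightharpoonup y$ in $B$. By density and the Lipschitz property we may assume that $y_k\in N_n$. Take $z_k\in Z(y_k)$ with $\|z_k\|\ge1/n$. Every subsequence has a further subsequence along which
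$$z_k\rightharpoonup z,\qquad\|z_k-z\|\to r,\qquad\|y_k-y\|\to t,\qquad E(y_k)\to e.$$
Then $\|z_k\|\to a:=(\|z\|^2+r^2)^{1/2}>0$, and
$$ea\le\langle y,z\rangle-\beta(z)+tr\le E(y)\|z\|+tr\le(E(y)^2+t^2)^{1/2}a.$$
Thus $e^2\le E(y)^2+t^2$. Since $\|y_k\|^2\to\|y\|^2+t^2$, the claim follows. □

**Example 3.4** Let $H=\ell^2$, and let $\{u_n\}$ be dense in its unit sphere. Take $K=\{(0,0)\}\cup\{(u_n/n,-1/n):n\ge1\}$, $\psi(z,r)=r$, $h(z,r)=z$ and $b=0$. With $\sigma=\|\cdot\|$ we get $E(y)=1+\|y\|$. The function $E^2-\|\cdot\|^2=1+2\|\cdot\|$ is weakly sequentially upper semicontinuous on no ball. Hence, for *every* problem with this penalty map, $E$ is exact on a residual set.

## 4. The Curvature Test

In this section $H=\mathbb R^m$ and $\sigma$ is the Euclidean norm. Fix $\psi$, $K$ and $h$. For $\rho\ge0$ consider

$$\min\ \psi(x)+\tfrac\rho2\|h(x)-b\|^2\quad\text{s.t. }x\in K,\ h(x)=b. \tag{4}$$

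This problem has the same solutions and optimal value as (1). We keep $v$ for the value function of (1). The symbols $\beta$, $R$, $Z$ and $E=E_{b,\rho}$ now refer to (4), so that
$$\beta(z)=v(b+z)-v(b)+\tfrac\rho2\|z\|^2.$$

We use Rademacher's theorem, the Lebesgue density theorem, Lipschitz extension, and the fact that locally Lipschitz maps between subsets of the same Euclidean space preserve null sets [7]. We also use Alexandrov's theorem in the following form [13, Theorems 13.2 and 13.51]. At almost every $y$, a finite convex function $E$ is differentiable and there is a symmetric matrix $\nabla^2E(y)$ such that

$$\sup_{u\in\partial E(y+d)}\|u-\nabla E(y)-\nabla^2E(y)d\|=o(\|d\|). \tag{5}$$

We then say that $E$ is twice differentiable at $y$.

### 4.1. *Regular right-hand sides*

For $n\in\mathbb N$ put
$$v_n(b):=\inf_p\{v(p)+n\|p-b\|\},\qquad G_n:=\{v=v_n\},\qquad G:=\bigcup_nG_n.$$
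The function $v_n$ is $n$-Lipschitz, $v_n\le v$, and $G_n$ is closed. Since $\operatorname{dom}v$ is bounded, (2) shows that $G$ is the set of right-hand sides for which $E_{b,\rho}$ is proper, whatever the value of $\rho$. It contains every point near which $v$ is finite and Lipschitz.

**Definition 4.1:** A point $b\in G$ is *regular* if there is $\lambda(b)\in\mathbb R^m$ such that the remainder $r(z):=v(b+z)-v(b)-\langle\lambda(b),z\rangle$ satisfies:

(R1) $\liminf_{z\to0}r(z)/\|z\|\ge0$;

(R2) for every unit vector $u$ there are $z_k\to0$ with $s(z_k)\to u$ and $r(z_k)/\|z_k\|\to0$.

By (R2), no other vector satisfies (R1). Thus $\lambda(b)$ is the unique Fréchet subgradient of $v$ at $b$, and we call it the *Lagrange multiplier*.

Let $G_n'$ be the Borel set of density points of $G_n$ at which $v_n$ is differentiable. As in the standard proof of Stepanov's theorem, every $b\in G_n'$ is regular, with $\lambda(b)=\nabla v_n(b)$. Indeed, (R1) follows from $v\ge v_n$, and (R2) from $\operatorname{dist}(b+tu,G_n)=o(t)$. Hence almost every $b\in G$ is regular.

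**Proposition 4.2:** *Let $b$ be regular and $\rho\ge0$. Then $E(y)\ge\|y-\lambda(b)\|$ for all $y$. If the inequality is strict at $y$, there is $\delta>0$ such that*
$$\emptyset\ne Z(y')\subset\{z:\|z\|\ge\delta\}\quad\text{whenever }\|y'-y\|<\delta.$$
*In particular, exactness at $y$ implies $E(y)=\|y-\lambda(b)\|$.*

**Proof:** By (R2), $E(y)\ge\langle y-\lambda(b),u\rangle$ for every unit vector $u$. By (R1),

$$R(y',z)\le\langle y'-\lambda(b),s(z)\rangle+o(1)\quad\text{as }z\to0, \tag{6}$$

uniformly in $y'$. If $E(y)>\|y-\lambda(b)\|$, there is therefore $\delta>0$ such that $E(y')>0$ and $R(y',z)\le E(y')-\delta$ whenever $\|y'-y\|<\delta$ and $0<\|z\|<\delta$. On $\{\|z\|\ge\delta\}$, the function $R(y',\cdot)$ is upper semicontinuous and equals $-\infty$ outside a bounded set. It attains the value $E(y')$ there. □

The converse of the last assertion holds generically.

**Lemma 4.3:** *Fix $n$. For all but countably many $\rho\ge0$, the set*
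$$N(\rho):=\{(b,y)\in G_n'\times\mathbb R^m:\ E_{b,\rho}(y)=\|y-\lambda(b)\|,\ E_{b,\rho}\text{ is not exact at }y\}$$
*is null in $\mathbb R^{2m}$.*

**Proof:** We first check measurability. Since $v$ is continuous on $G_n$, the quantity $R(y,p-b)$ is upper semicontinuous in $(b,y,p)$ for $b\in G_n$ and $p\ne b$. For fixed $p\in\operatorname{dom}v$ it is continuous in $(b,y)$. By (2), $E_{b,\rho}(y)$ is lower semicontinuous on $G_n\times\mathbb R^m$. The set of triples with $b\in G_n$, $p\ne b$ and $R(y,p-b)\ge E_{b,\rho}(y)$ is thus a countable union of compact sets, and so is its projection to $(b,y)$. It follows that $N(\rho)$ is Borel.

Let $(b,y)\in N(\rho)$ and $\rho'>\rho$. Passing from $\rho$ to $\rho'$ strictly lowers every finite value $R(y,z)$, so all these values fall below $\|y-\lambda(b)\|$. Since $E_{b,\rho'}(y)\ge\|y-\lambda(b)\|$, the map $E_{b,\rho'}$ is exact at $y$. The sets $N(\rho)$ are therefore pairwise disjoint, and only countably many have positive measure. □

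### 4.2. *Infeasible minimizers*

It remains to show that an infeasible minimizer almost never gives $E$ the curvature of a distance function to a point. We use Minty's parameterization [11]. Its use for genericity results in convex optimization appears in [6], and the classical model for such arguments is [14].

For $j\in\mathbb N$, let $\Gamma_j$ be the set of pairs $(p,\xi)$ with $p\in\operatorname{dom}v$ and

$$v(p')\ge v(p)+\langle\xi,p'-p\rangle-\tfrac j2\|p'-p\|^2\quad\text{for all }p'. \tag{7}$$

Call $\omega:=\xi+(j+1)p$ the *parameter* of $(p,\xi)$, and let $\Omega_j$ be the set of these parameters. Adding the inequalities (7) for two pairs gives $\langle\omega-\omega',p-p'\rangle\ge\|p-p'\|^2$. Hence $p=P_j(\omega)$ for a Lipschitz map $P_j$, which we extend to a Lipschitz map on $\mathbb R^m$. The same two inequalities give
$$|v(p)-v(p')|\le\max\{\|\xi\|,\|\xi'\|\}\,\|p-p'\|+\tfrac j2\|p-p'\|^2.$$
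So $p$, $\xi$ and $v(p)$ are Lipschitz functions of $\omega$ on bounded subsets of $\Omega_j$.

Let $Q_j(\rho)$ be the set of $\omega\in\mathbb R^m$ at which either $P_j$ is not differentiable or

$$\det\big(I-(j+1-\rho)DP_j(\omega)\big)=0. \tag{8}$$

The determinant is a polynomial in $\rho$ of degree at most $m$, equal to $1$ at $\rho=j+1$. Thus almost every $\omega$ lies in at most $m$ of the measurable sets $Q_j(\rho)$. Within a ball $B$, the measures of any finitely many of these sets add up to at most $m$ times the measure of $B$. Consequently,

$$Q_j(\rho)\text{ is null for all but countably many }\rho. \tag{9}$$

To each $z\in Z(y)$ we attach its *contact pair*

$$p:=b+z,\qquad\xi:=y-E(y)s(z)-\rho z. \tag{10}$$

This pair belongs to $\Gamma_j$ whenever $j\ge\rho+E(y)/\|z\|$. To see this, note that $\beta(\zeta)\ge\langle y,\zeta\rangle-E(y)\|\zeta\|$ for all $\zeta$, with equality at $z$. Now (7) follows from the definition of $\beta$ and the inequality
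$$\|\zeta\|\le\frac{\|\zeta\|^2+\|z\|^2}{2\|z\|}=\|z\|+\langle s(z),\zeta-z\rangle+\frac{\|\zeta-z\|^2}{2\|z\|}.$$

**Lemma 4.4:** *Let $b$ be regular and $E(y)>\|y-\lambda(b)\|$. Suppose that $E$ is twice differentiable at $y$ and that $1$ is an eigenvalue of $E(y)\nabla^2E(y)$. Then there are $j$ and $z\in Z(y)$ whose contact pair belongs to $\Gamma_j$ and has its parameter in $Q_j(\rho)$.*

**Proof:** Put $c:=E(y)$ and $u:=\nabla E(y)$. By Proposition 4.2 and Lemma 2.2(a), $u$ is a unit vector. Since $E$ is convex and $1$-Lipschitz, $E(y+tu)=c+t$ for $t\ge0$. Hence $u\in\partial E(y+tu)$, and (5) gives $\nabla^2E(y)u=0$. Take a unit vector $d$ with $\nabla^2E(y)d=d/c$. By symmetry, $d\perp u$.

Let $y_k:=y+d/k$. For large $k$, Proposition 4.2 provides $z_k\in Z(y_k)$, bounded and bounded away from zero. Along a subsequence $z_k\to z$. By upper semicontinuity $z\in Z(y)$, so $s(z)=u$. From Lemma 2.2(a) and (5),

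$$E(y_k)=c+o(1/k),\qquad s(z_k)=u+\frac{d}{ck}+o(1/k). \tag{11}$$

Put $w_k:=y_k-E(y_k)s(z_k)$ and $w:=y-cu$. By (11), $w_k-w=o(1/k)$. On the other hand, $s$ is Lipschitz near $z$, so (11) also gives $\|z_k-z\|\ge a/k$ for some $a>0$ and all large $k$. Therefore $w_k-w=o(\|z_k-z\|)$.

Choose $j$ such that the contact pairs of $z$ and of all the $z_k$ lie in $\Gamma_j$. Their parameters satisfy
$$\omega_k-\omega=(j+1-\rho)(z_k-z)+o(\|z_k-z\|),\qquad P_j(\omega_k)-P_j(\omega)=z_k-z.$$
If $P_j$ is not differentiable at $\omega$, we are done. Otherwise, any accumulation point $e$ of $(z_k-z)/\|z_k-z\|$ satisfies $e=(j+1-\rho)DP_j(\omega)e$, which yields (8). □

A null set of contact pairs could conceivably serve a set of pairs $(b,y)$ of positive measure. The next lemma excludes this when $E(y)>\|y-\lambda(b)\|$.

**Lemma 4.5:** *Fix $\rho$, $j$, $n$ and a null set $Q\subset\mathbb R^m$. Let $T$ be the set of $(b,y)\in G_n'\times\mathbb R^m$ such that $E_{b,\rho}(y)>\|y-\lambda(b)\|$ and some $z\in Z(y)$ has its contact pair in $\Gamma_j$ with parameter in $Q$. Then $T$ is null in $\mathbb R^{2m}$.*

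**Proof:** For $\omega\in\Omega_j$, with corresponding pair $(p,\xi)$, and for $b\in\mathbb R^m$, define
$$F(\omega,b):=v_n(b)-v(p)-\langle\xi,b-p\rangle+\tfrac\rho2\|b-p\|^2.$$
This function is Lipschitz on bounded subsets of $\Omega_j\times\mathbb R^m$.

Take $(b,y)\in T$, with associated $z$ and $\omega$. Put $c:=E_{b,\rho}(y)$ and $w:=y-cs(z)=\xi+\rho z$. The relation $z\in Z(y)$ reads $\beta(z)=\langle w,z\rangle$, which is equivalent to $F(\omega,b)=0$. Moreover, $F(\omega,\cdot)$ is differentiable at $b$, with gradient $\lambda(b)-w$. This gradient is nonzero, because
$$\|y-w\|=c>\|y-\lambda(b)\|.$$
Hence, for some coordinate $i$ and integer $l\ge1$, the point $(\omega,b)$ belongs to
$$W_{i,l}:=\big\{(\omega,b)\in(\Omega_j\cap Q)\times\mathbb R^m:\ F(\omega,b)=0,\ \ |F(\omega,b+te_i)|\ge|t|/l\ \text{ for }|t|\le1/l\big\}.$$

Split each $W_{i,l}$ into countably many pieces of diameter at most $1/l$. Write $\hat b$ for $b$ with its $i$th coordinate deleted. For two points $(\omega,b)$ and $(\omega',b')$ of one piece, and $t:=b_i'-b_i$,
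$$|t|/l\le|F(\omega,b+te_i)-F(\omega',b')|\le L\big(\|\omega-\omega'\|+\|\hat b-\hat b'\|\big),$$
where $L$ depends only on the piece. On each piece, $b$ is thus a Lipschitz function of $(\omega,\hat b)$.

Finally, by (10),
$$y=\xi+\rho(p-b)+c\,\frac{p-b}{\|p-b\|}.$$
Where $p\ne b$, this expresses $(b,y)$ as a locally Lipschitz function of $(\omega,\hat b,c)$. These triples lie in $Q\times\mathbb R^{m-1}\times\mathbb R$, a null subset of $\mathbb R^{2m}$. So $T$ is covered by countably many null sets. □

### 4.3. *The main result*

**Theorem 4.6:** *Let $\sigma$ be the Euclidean norm on $H=\mathbb R^m$, $m\ge2$. There is a countable set $C\subset\mathbb R_+$, depending on $\psi$, $K$ and $h$, with the following property. For every $\rho\in\mathbb R_+\setminus C$, almost every $b\in G$, and almost every $y\in\mathbb R^m$, the following statements about $E=E_{b,\rho}$ are equivalent:*

*(a) $E$ is exact at $y$;*

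*(b) $E(y)=\|y-\lambda(b)\|$;*

*(c) $E(y)\nabla^2E(y)+\nabla E(y)\nabla E(y)^{T}=I$, that is, $\nabla^2(E^2/2)(y)=I$;*

*(d) $1$ is an eigenvalue of $E(y)\nabla^2E(y)$.*

*When they hold, $\lambda(b)=y-E(y)\nabla E(y)$.*

**Proof:** Let $C$ collect the exceptional values of $\rho$ in Lemma 4.3 and in (9), over all $n$ and $j$. Fix $\rho\notin C$. It suffices to consider $b\in G_n'$ for a fixed $n$.

Proposition 4.2 shows that (a) implies (b). By Lemma 4.3, (b) implies (a) outside a null set of pairs $(b,y)$. By Lemmas 4.4 and 4.5, the latter applied with $Q=Q_j(\rho)$ for every $j$, (d) implies (b) outside a null set of pairs. By Fubini's theorem, both implications hold for almost every $b$ and almost every $y$. Since $m\ge2$, applying (c) to a nonzero vector orthogonal to $\nabla E(y)$ gives (d).

It remains to derive (c) from (b). Let $S$ be the closed set on which $E$ coincides with its minorant $\phi:=\|\cdot-\lambda(b)\|$. At every $y'\in S\setminus\{\lambda(b)\}$ we have $\nabla\phi(y')\in\partial E(y')$. Almost every $y\in S$ is a density point of $S$, different from $\lambda(b)$, at which $E$ is twice differentiable. Such a point is approached within $S$ from every direction, so (5) gives
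$$\nabla E(y)=\frac{y-\lambda(b)}{E(y)},\qquad\nabla^2E(y)=\nabla^2\phi(y)=\frac{I-\nabla E(y)\nabla E(y)^T}{E(y)}.$$
This proves (c) and the formula for $\lambda(b)$. □

Conditions (c) and (d) involve only the function $E$. Since $\|\nabla E\|=1$ where $E$ is positive and differentiable, the principal curvatures of its level set are the eigenvalues of $\nabla^2E(y)$ on $\nabla E(y)^\perp$. This gives the formulation (iii) of the Introduction.

Both sides of the alternative can have positive measure for an open set of parameters.

**Example 4.7** Let $K$ be the closed unit disk, $h(x)=x$ and $\psi(x)=(x_1^2-x_2^2)/2$. Take $\|b\|<1$ and $0\le\rho<1$. With $\lambda=\nabla\psi(b)$,
$$R(y,z)=\langle y-\lambda,s(z)\rangle-\frac{(1+\rho)z_1^2-(1-\rho)z_2^2}{2\|z\|}\quad\text{for }b+z\in K.$$
Thus $E(\lambda)>0$, and $E$ is not exact near $\lambda$ by Proposition 4.2.

Now let $y=\lambda+tu$, where $t\ge14$ and the unit vector $u$ makes an angle of at most $\pi/8$ with $e_1$. If $|z_2|<|z_1|$, then $R(y,z)<t$. Otherwise $R(y,z)\le t\cos(\pi/8)+1<t$. Since $E(y)\ge t$, the map $E$ is exact on this unbounded sector.

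The exceptional values of $\rho$ and $b$ cannot be avoided.

**Example 4.8** Let $K$ be the closed unit ball of $\mathbb R^m$ and $h(x)=x$.

If $\psi=0$ and $\rho=0$, then $E(y)=\|y\|$ for every $b$ with $\|b\|<1$. Conditions (b)–(d) hold at every $y\ne0$, but $E$ is nowhere exact.

If $\psi(x)=-\|x\|$ and $b=0$, then for every $\rho>0$ the map $E(y)=1+\|y\|$ is exact everywhere. However, the eigenvalues of $E(y)\nabla^2E(y)$ are $0$ and $1+1/\|y\|$, so (c) and (d) fail at every $y\ne0$.

## 5. Application to Primal-Dual Methods

Let $x_k$ minimize $\ell(\cdot,y_k,c_k)$ over $K$, and put $z_k:=h(x_k)-b$. We assume that $z_k\ne0$ for all $k$ and that $(y_k,c_k)$ converges strongly to a dual solution $(\bar y,\bar c)$. Weak duality gives

$$c_k\le R(y_k,z_k)\le E(y_k), \tag{12}$$

and hence $\bar c=E(\bar y)$. DSG is the particular case
$$y_{k+1}=y_k-\tau_kz_k,\qquad c_{k+1}=c_k+(1+\alpha_k)\tau_k\sigma(z_k),$$
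with $\tau_k,\alpha_k>0$. See [3, Theorem 5.1] for its strong dual convergence.

**Corollary 5.1:** *Suppose that $\|z\|/\sigma(z)\to0$ as $z\to0$, and that the sequence above is generated by DSG with $\inf_k\tau_k>0$. Then $\bar y$ is a global minimizer of $E$.*

**Proof:** Convergence of $\{c_k\}$ gives $z_k\to0$, so $s(z_k)\to0$. For every $y$, (12) yields
$$E(y)\ge R(y,z_k)\ge c_k+\langle y-y_k,s(z_k)\rangle\to E(\bar y).\qquad\square$$

For the sharp Lagrangian at a regular right-hand side, exactness at the limit produces the Lagrange multiplier. Exactness at all multipliers, on the other hand, forces the problem to be solvable with $c=0$.

**Corollary 5.2:** *Let $\sigma$ be the Euclidean norm on $\mathbb R^m$. Let $b$ be regular, as almost every $b\in G$ is, and put $\lambda:=\lambda(b)$.*

*(a) If $E$ is exact at $\bar y$, then $\|\bar y-\lambda\|=\bar c$ and $y_k-c_kz_k/\|z_k\|\to\lambda$.*

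*(b) $E$ is exact at every multiplier if and only if every minimizer of $\ell(\cdot,\lambda,0)$ over $K$ is feasible.*

*(c) $E$ is not exact at any $y$ with $\|y-\lambda\|<E(\lambda)/2$.*

**Proof:** (a) The first assertion is Proposition 4.2. The second is then immediate if $\bar c=0$. If $\bar c>0$, Lemma 2.2(c) and (12) give $z_k\to0$. By (6) and (12), $c_k\le\langle y_k-\lambda,s(z_k)\rangle+o(1)$. Hence
$$\|y_k-c_ks(z_k)-\lambda\|^2\le\|y_k-\lambda\|^2-c_k^2+o(1)\to0.$$

(b) Exactness at $\lambda$ gives $E(\lambda)=0$ by Proposition 4.2, so all minimizers of $\ell(\cdot,\lambda,0)$ are feasible. Conversely, the latter property gives $\beta(z)>\langle\lambda,z\rangle$ for $z\ne0$. Then $R(y,z)<\|y-\lambda\|\le E(y)$ for all $y$ and all $z\ne0$.

(c) For such $y$ we have $E(y)\ge E(\lambda)-\|y-\lambda\|>\|y-\lambda\|$. Apply Proposition 4.2. □

## 6. Final Remarks

For the Euclidean sharp Lagrangian in $\mathbb R^m$, two problems can share their dual solution set and disagree about exactness at every point where $E>0$. When $m\ge2$, Theorem 4.6 shows that, for generic right-hand sides and quadratic weights, the curvature of this set nevertheless identifies the exact multipliers up to a null set.

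The theorem has three limitations. The countable set $C$ may contain $\rho=0$. The statement is empty when $G$ is a null set, as in pure integer programming. Finally, it concerns almost every multiplier, and we have not shown that the dual limit of a given algorithm avoids the exceptional ones. Corollary 5.2 has no exceptional multipliers and needs no quadratic term.
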